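\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator*{\res}{res}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title[Degrees of Prony inversion formulas]{Degrees of inversion formulas for the multiplicity-restricted Prony mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A confluent Prony system with $s$ nodes of prescribed multiplicities $d_1,\dots,d_s$ has $n=s+\sum d_j$ unknowns. Prony's method reduces it to one polynomial equation in one variable, but uses $2\sum d_j$ moments. We determine how the degree of such an equation grows when fewer moments are used.

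Let $N$ be the number of complex solutions of the square system with generic data. We prove that the least degree, in the moments, of an equation for a node built from the first $n+k$ moments is $N^{1/(k+1)}$, up to a factor polynomial in $n+k$. This holds for all multiplicities and all $k\ge0$. For $s$ double nodes, order $s/\log s$ extra moments are therefore necessary and sufficient for polynomial degree. The lower bound also bounds the size of the matrices in exact methods of matrix pencil type. The upper bound concerns degree only, not running time.

For $k=0$ we show that the monodromy group is the full symmetric group, and that real solvability is NP-hard for double nodes and exact rational data. We also prove the degree law for Arnold's Vandermonde mapping, provided that no nonempty subset of the amplitudes has zero sum.
\end{abstract}

\maketitle

\section{Introduction}

A signal made of finitely many $\delta$-functions and their derivatives acts on a polynomial $p(t)$ by
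\begin{equation}\label{eq:signal}
F(p)=\sum_{j=1}^{s}\sum_{\ell=0}^{d_j-1}a_{j,\ell}\,p^{(\ell)}(x_j).
\end{equation}
Here the nodes $x_j\in\CC$ are distinct and $a_{j,d_j-1}\ne0$. We call $D=(d_1,\dots,d_s)$ the \emph{type} of $F$ and $r=\sum d_j$ its \emph{rank}. The signal has $n=r+s$ parameters. They are tied to the moments $m_i=F(t^i)$ by the confluent Prony system
\begin{equation}\label{eq:prony}
\sum_{j=1}^{s}\sum_{\ell=0}^{d_j-1}a_{j,\ell}\,i(i-1)\cdots(i-\ell+1)\,x_j^{i-\ell}=m_i,\qquad i=0,1,\dots.
\end{equation}

\begin{problem}[Multiplicity-restricted Prony problem with $k$ extra measurements]
Given $D$ and the first $M=n+k$ moments of a signal of type $D$, find the signal.
\end{problem}

If $2r$ moments are available, the nodes are the roots of
\begin{equation}\label{eq:pencil}
\det\,(m_{i+l+1}-z\,m_{i+l})_{i,l=0}^{r-1}.
\end{equation}
This is Prony's method, and it uses only the rank. Batenkov and Yomdin \cite[Section 4]{BY} show that for known $D$ the first $n$ moments already determine $F$ locally. They point out that they know no general way to carry out this inversion. An exception is the case of one node of multiplicity $d$ \cite{Bat15}, where the node is a root of
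\begin{equation}\label{eq:onenode}
\sum_{i=0}^{d}\binom{d}{i}(-z)^{d-i}m_i .
\end{equation}

Both \eqref{eq:pencil} and \eqref{eq:onenode} are polynomials in $z$ and in the moments which vanish when $z$ is a node. We call such polynomials \emph{resolvents}. Spurious roots are allowed, as in \eqref{eq:onenode}. The following question asks how far these two methods can be extended.

\begin{problem}\label{prob:degree}
Find the least degree $p_j(D,k)$, with respect to the moments, of a resolvent for the node $x_j$ which uses only $m_0,\dots,m_{n+k-1}$.
\end{problem}

Let $\Aut D$ be the group of permutations of the indices which preserve $D$, and put
\begin{equation}\label{eq:N}
N=N(D)=\frac{s!\,d_1\cdots d_s}{|\Aut D|}.
\end{equation}
This is the number of signals of type $D$ with given generic $m_0,\dots,m_{n-1}$. Our main result, Theorem \ref{thm:main}, solves Problem \ref{prob:degree} up to a polynomial factor. For every $D$, every $j$ and every $k\ge0$,
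\[
\frac{1}{sr^2}\,N^{1/(k+1)}\ \le\ p_j(D,k)\ \le\ sM\,N^{1/(k+1)} .
\]
For $s$ double nodes we have $N=2^s$. Generically $3s+1$ moments determine such a signal. Nevertheless every resolvent has exponential degree as long as $k$ is bounded, and polynomial degree becomes possible exactly when $k$ reaches the order $s/\log s$. Prony's method uses $k=s$.

The closest earlier work is of two kinds. On the computational side, Batenkov \cite{Bat17} eliminates the amplitudes and solves the remaining $s$ equations by homotopy continuation. Grosdos Koutsoumpelias and Wageringel \cite{GW} study moment ideals and parameter recovery for these signals, under the name of local Dirac mixtures. On the geometric side, for $k\ge1$ the variety of moment vectors is projectively dual to a multiple root locus. Oeding \cite{Oed} found its degree for $k=1$, when it is a hypersurface. Lee and Sturmfels \cite{LS} described its conormal variety, proved generic uniqueness of the decomposition, and computed its equations for $M\le8$. They note that little is known about these equations apart from the cases of one node and of simple nodes. We know of no earlier superpolynomial lower bound for their degrees when $k\ge2$. In codimension two or more, a variety of large degree may well have an equation of small degree. The main point of this paper is that this cannot happen for moment varieties.

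In Section \ref{sec:varieties} we define the moment varieties, show that the gradient of an equation of least degree recovers a generic signal, and compute the degrees of the varieties. Recovering a decomposition from a tangent hyperplane is a classical idea; see \cite{CC,GKZ,LS}.

In Section \ref{sec:relations} we make this recovery quantitative. From one equation of small degree we build a whole system of such equations, having the moment variety as a component. B\'ezout's inequality then gives a lower bound, in the spirit of Strassen's degree method \cite{Str}. Chardin's estimate of the Hilbert function \cite{Cha} gives the matching upper bound.

In Section \ref{sec:resolvents} we prove the main theorem. We deduce a lower bound for the size of any polynomial matrix which detects the nodes by a drop of rank.

In Section \ref{sec:minimal} we give two further obstructions for $k=0$. The monodromy group is $S_N$, so for $N\ge5$ the inversion cannot be split into a chain of equations of degree less than $N$. For double nodes, deciding real solvability is NP-hard.

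In Section \ref{sec:vandermonde} we treat simple nodes with known amplitudes, that is, the Vandermonde mapping of Arnold \cite{Arn}, assuming that no nonempty subset of the amplitudes has zero sum. The same law holds there, with $N=s!$ for distinct amplitudes.

Appendix \ref{app:monodromy} contains the computation of the monodromy group.

\section{Moment varieties}\label{sec:varieties}

The word ``generic'' always means ``outside a proper algebraic subset''. We identify $\mu=(m_0,\dots,m_{M-1})\in\CC^M$ with the functional $t^i\mapsto m_i$ on polynomials of degree less than $M$, and write $\mu(F)$ for the moment vector of $F$. Put
\[
Q_F(t)=\prod_{j}(t-x_j)^{d_j},\qquad \widetilde Q_F(t)=\prod_j(t-x_j)^{d_j+1}.
\]
These polynomials have degrees $r$ and $n$. The Stieltjes transform of $F$ is
\[
S_F(z)=F\Big(\frac1{z-t}\Big)=\sum_{j,\ell}\frac{\ell!\,a_{j,\ell}}{(z-x_j)^{\ell+1}}=\frac{A_F(z)}{Q_F(z)}=\sum_{i\ge0}\frac{m_i}{z^{i+1}} .
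\]
The fraction is irreducible, $\deg A_F<r$, and $F(p)$ is the sum of the residues of $pS_F$ at the nodes. Hermite interpolation and a comparison of dimensions give the following fact.

\begin{prop}\label{prop:hermite}
Let $Q\ne0$ be a polynomial of degree at most $M$. Then $F\mapsto\mu(F)$ is an isomorphism from the space of signals with $Q_F\mid Q$, including $F=0$, onto the space of $\mu\in\CC^M$ which vanish on all multiples of $Q$ of degree less than $M$.
\end{prop}

\begin{defn}
Let $k\ge0$ and $M=n+k$. The \emph{moment variety} $X_k(D)\subset\CC^M$ is the Zariski closure of the set of vectors $\mu(F)$ with $F$ of type $D$. A \emph{relation} is a nonzero polynomial vanishing on $X_k(D)$.
\end{defn}

A covector on $\CC^M$ is a polynomial $G$ of degree less than $M$. The derivatives of $F(G)$ with respect to $a_{j,\ell}$ and $x_j$ are
\[
G^{(\ell)}(x_j)\qquad\text{and}\qquad\sum_\ell a_{j,\ell}G^{(\ell+1)}(x_j).
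\]
Since $a_{j,d_j-1}\ne0$, it follows that
\begin{equation}\label{eq:conormal}
G\text{ annihilates the image of the differential of }\mu\text{ at }F\iff\widetilde Q_F\mid G .
\end{equation}
Thus $F\mapsto\mu(F)$ is an immersion, in agreement with \cite[Theorem 4.4]{BY}. The variety $X_k(D)$ is an irreducible cone of dimension $n$ and codimension $k$.

\begin{lem}\label{lem:gradient}
Let $k\ge1$ and let $f$ be a relation. For $\mu\in\CC^M$ put
\begin{equation}\label{eq:GT}
G_\mu(t)=\sum_{i=0}^{M-1}\frac{\partial f}{\partial m_i}(\mu)\,t^i,\qquad T_\mu(z)=\mu\Big(\frac{G_\mu(z)-G_\mu(t)}{z-t}\Big).
\end{equation}
If $\mu=\mu(F)$ with $F$ of type $D$, then $\widetilde Q_F\mid G_\mu$ and $T_\mu=G_\mu S_F$. If $f$ is a relation of least degree, then $G_{\mu(F)}\ne0$ for generic $F$.
\end{lem}

\begin{proof}
Differentiate the identity $f(\mu(F))=0$ and apply \eqref{eq:conormal}. This gives $\widetilde Q_F\mid G_\mu$. Hence $F$ annihilates $G_\mu(t)/(z-t)$, and so $T_\mu=G_\mu S_F$. A relation is not constant, so one of its partial derivatives is a nonzero polynomial of smaller degree. If $f$ has least degree, this derivative does not vanish identically on $X_k(D)$.
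\end{proof}

In particular, for $k\ge1$ a generic $F$ is the only signal of type $D$ with its moments, since any such signal has Stieltjes transform $T_\mu/G_\mu$. This recovers \cite[Theorem 2.9]{LS}.

We also need the degree of $X_k(D)$. The number $N(D)$ is Hilbert's degree of a multiple root locus (see \cite[(1)]{LS}), and the case $k=1$ below is Oeding's formula \cite{Oed}. We include the standard computation.

\begin{prop}\label{prop:degree}
A generic vector in $\CC^n$ is the moment vector of exactly $N(D)$ signals of type $D$. For $k\ge1$,
\[
\deg X_k(D)=N(D)\binom{s+k}{k}.
\]
\end{prop}

\begin{proof}
For $x\in(\PP^1)^s$ let $Q_x=\prod(t-x_j)^{d_j}$, understood up to a scalar as a binary form of degree $r$. Define $Y\subset(\PP^1)^s\times\PP^{M-1}$ by
\[
\mu(t^iQ_x)=0,\qquad 0\le i<s+k .
\]
For each $x$ these linear conditions on $\mu$ are independent. So $Y$ is a $\PP^{r-1}$-bundle over $(\PP^1)^s$, and is irreducible of dimension $n-1$. Its class is $(h+\sum d_jh_j)^{s+k}$, where $h_j$ and $h$ are the hyperplane classes of the factors.

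By Proposition \ref{prop:hermite}, signals of type $D$ with labelled nodes, taken up to a scalar, form a dense open subset of $Y$. Thus $Y$ maps generically finitely onto the projectivization of $X_k(D)$. The degree $\delta$ of this map satisfies
\[
\delta\cdot\deg X_k(D)=\int h^{n-1}\Big(h+\sum d_jh_j\Big)^{s+k}=\binom{s+k}{k}\,s!\,d_1\cdots d_s .
\]
Each signal has $|\Aut D|$ labellings. For $k\ge1$, generic uniqueness gives $\delta=|\Aut D|$. For $k=0$ we have $X_0(D)=\CC^n$, and a generic fiber consists of $\delta/|\Aut D|=N(D)$ signals.
\end{proof}

\section{Relations and rational inversion}\label{sec:relations}

Throughout this section $k\ge1$.

\begin{defn}
Let $\alpha(D,k)$ be the least degree of a relation. An \emph{inversion formula} is an expression $Q_\mu(t)=\sum_{i=0}^rq_i(\mu)t^i$, with polynomials $q_i$, such that $Q_{\mu(F)}$ is a nonzero scalar multiple of $Q_F$ for generic $F$ of type $D$. Its degree is $\max_i\deg q_i$. Let $\rho(D,k)$ be the least degree of an inversion formula.
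\end{defn}

\begin{thm}\label{thm:relations}
Put $B=N(D)\binom{s+k}{k}$, $\alpha=\alpha(D,k)$ and $\rho=\rho(D,k)$. Then
\[
\alpha\le MB^{1/k},\qquad \rho\le2r\alpha,\qquad B^{1/k}\le(2s+1)\rho .
\]
In particular,
\begin{equation}\label{eq:alpha}
\frac{B^{1/k}}{2r(2s+1)}\le\alpha(D,k)\le MB^{1/k}.
\end{equation}
\end{thm}

In the notation of \cite{LS}, $X_k(D)$ is the cone over $(\Delta_\lambda)^\vee$ for $\lambda=(d_1+1,\dots,d_s+1,1^{k-1})$. So \eqref{eq:alpha} gives, up to a polynomial factor, the least degree of an equation for the dual of every proper multiple root locus.

The proof uses two general facts.

\begin{lem}\label{lem:general}
Let $X\subset\CC^L$ be an irreducible variety of codimension $k\ge1$ and degree $B$.
\begin{enumerate}
\item Some nonzero polynomial of degree at most $LB^{1/k}$ vanishes on $X$.
\item If $X$ is an irreducible component of the common zero set of polynomials of degree at most $e$, then $B\le e^k$.
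\end{enumerate}
\end{lem}

\begin{proof}
Chardin's theorem \cite{Cha} states that the Hilbert function of an irreducible projective variety of dimension $m$ and degree $B$ is at most $B\binom{a+m}{m}$ in every degree $a\ge1$. Apply it to the projective closure of $X$, with $a=\lfloor LB^{1/k}\rfloor$. Since
\[
\binom{a+L}{L}\Big/\binom{a+L-k}{L-k}=\prod_{i=L-k+1}^{L}\Big(1+\frac ai\Big)\ge\Big(1+\frac aL\Big)^k>B,
\]
restriction to $X$ is not injective on polynomials of degree at most $a$. This proves (1).

In (2), $X$ is also a component of the zero set of $k$ generic linear combinations of the given polynomials. By B\'ezout's inequality \cite[Example 12.3.1]{Ful}, the degrees of the components of that set add up to at most $e^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relations}]
The first inequality follows from Proposition \ref{prop:degree} and Lemma \ref{lem:general}(1).

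\emph{From a relation to an inversion formula.} Take a relation of degree $\alpha$ and form $G_\mu,T_\mu$ by \eqref{eq:GT}. Their coefficients have degree at most $\alpha$ in $\mu$. Consider the linear system
\begin{equation}\label{eq:linear}
Q\,T_\mu=A\,G_\mu,\qquad\deg Q\le r,\quad\deg A\le r-1,
\end{equation}
for the $2r+1$ coefficients of $Q$ and $A$. Let $\mu=\mu(F)$ with $F$ generic. By Lemma \ref{lem:gradient}, the system is equivalent to $QA_F=AQ_F$. Since $A_F$ and $Q_F$ are coprime, its solutions are the scalar multiples of $(Q_F,A_F)$. So it has rank $2r$.

Choose $2r$ of its equations which are independent for generic $F$. The signed maximal minors of their matrix are polynomials in $\mu$ of degree at most $2r\alpha$. For generic $F$ they form a nonzero solution of \eqref{eq:linear}. The part corresponding to $Q$ is an inversion formula, and hence $\rho\le2r\alpha$.

\emph{From an inversion formula to a system of relations.} Let $Q_\mu$ be an inversion formula of degree $\rho$. We have $\rho\ge1$, because $Q_F$ varies with $F$. Let $Z\subset\CC^M$ be the set of all $\mu$ satisfying two conditions:
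\begin{enumerate}
\item[(a)] $\mu(t^iQ_\mu)=0$ for $0\le i<s+k$;
\item[(b)] the equation $UQ_\mu'=VQ_\mu$ has a solution $(U,V)\ne(0,0)$ with $\deg U\le s$ and $\deg V\le s-1$.
\end{enumerate}
The prime denotes differentiation in $t$. Condition (a) consists of equations of degree at most $\rho+1$. Condition (b) says that all minors of order $2s+1$ vanish in a matrix whose entries have degree at most $\rho$. So $Z$ is defined by equations of degree at most $(2s+1)\rho$. For generic $F$ the vector $\mu(F)$ satisfies both conditions, with $U=\prod(t-x_j)$. Thus $X_k(D)\subset Z$.

Suppose that $\mu\in Z$ and $q_r(\mu)\ne0$. In (b) we must have $U\ne0$, and $Q_\mu'/Q_\mu=V/U$ shows that $Q_\mu$ has at most $s$ distinct roots. Monic polynomials of degree $r$ with at most $s$ distinct roots form a set of dimension $s$. For each of them, condition (a) confines $\mu$ to a linear space of dimension $r$. Therefore
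\[
\dim\big(Z\setminus\{q_r=0\}\big)\le r+s=\dim X_k(D).
\]
Since $q_r$ does not vanish identically on $X_k(D)$, this variety is an irreducible component of $Z$. Lemma \ref{lem:general}(2) now gives $B\le((2s+1)\rho)^k$.
\end{proof}

\section{Resolvents}\label{sec:resolvents}

\subsection{The least degree of a resolvent}

From now on $k\ge0$.

\begin{defn}\label{def:resolvent}
A polynomial $R(\mu;z)$ on $\CC^M\times\CC$ is a \emph{resolvent for the node $x_j$} if
\begin{enumerate}
\item $R(\mu(F);x_j)=0$ for all $F$ of type $D$;
\item $R(\mu(F);\cdot)$ is not the zero polynomial for generic $F$.
\end{enumerate}
Its \emph{degree} is its degree in $\mu$; the degree in $z$ is unrestricted. The least degree of a resolvent is denoted by $p_j(D,k)$.
\end{defn}

Let $\nu_j$ be the number of indices $i$ with $d_i=d_j$.

\begin{thm}\label{thm:main}
For every $D$, every $j$ and every $k\ge0$,
\[
\frac{N(D)^{1/(k+1)}}{sr^2}\le p_j(D,k)\le sM\,N(D)^{1/(k+1)} .
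\]
For $k=0$ the exact value is $p_j(D,0)=\nu_jN(D)/d_j$. The least degree is attained by a resolvent whose degree in $z$ is at most $d_j\,p_j(D,k)$.
\end{thm}

The exponent is $1/(k+1)$ because fixing one node frees one more measurement. The next lemma makes this precise. Let $D^j$ be $D$ with the entry $d_j$ deleted.

\begin{lem}\label{lem:pin}
If $s\ge2$, then $p_j(D,k)=\alpha(D^j,k+1)$. This degree is attained by a resolvent of degree at most $d_j\,p_j(D,k)$ in $z$.
\end{lem}

\begin{proof}
Write $X'=X_{k+1}(D^j)\subset\CC^{M-d_j}$ and $\alpha'=\alpha(D^j,k+1)$. For $z\in\CC$ define a linear surjection
\[
L_z:\CC^M\to\CC^{M-d_j},\qquad (L_z\mu)(p)=\mu\big((t-z)^{d_j}p\big).
\]
Its kernel consists of the moment vectors of signals of rank at most $d_j$ supported at $z$. Multiplication by $(t-z)^{d_j}$ permutes the signals of type $D^j$ which have no node at $z$. Hence
\begin{equation}\label{eq:cylinder}
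\overline{\{\mu(F):F\text{ of type }D,\ x_j=z\}}=L_z^{-1}(X').
\end{equation}

Let $R$ be any nonzero polynomial satisfying condition (1) of Definition \ref{def:resolvent}. Choose $z$ with $R(\cdot\,;z)\ne0$. This polynomial vanishes on the cylinder \eqref{eq:cylinder}. Complete $L_z\mu$ to a system of linear coordinates on $\CC^M$, and expand $R(\cdot\,;z)$ in the added coordinates. Each coefficient vanishes on $X'$, and one of them is nonzero. Therefore
\begin{equation}\label{eq:anyR}
\deg_\mu R\ge\alpha' .
\end{equation}

Conversely, let $f$ be a relation of degree $\alpha'$ on $X'$, and put $R(\mu;z)=f(L_z\mu)$. This is a nonzero polynomial satisfying (1). It has degree $\alpha'$ in $\mu$ and degree at most $d_j\alpha'$ in $z$.

Suppose that it fails (2). Then all its coefficients with respect to $z$ vanish on $X_k(D)$, so $k\ge1$ and $\alpha(D,k)\le\alpha'$. Apply Lemma \ref{lem:gradient} to a relation of least degree on $X_k(D)$. The resulting polynomial $G_\mu(z)$ is nonzero, satisfies (1), and has degree at most $\alpha'-1$ in $\mu$. This contradicts \eqref{eq:anyR}. So $R$ is a resolvent.
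\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $s=1$ we have $N=r$, and \eqref{eq:onenode} shows that $p_1(D,k)=1$. All the assertions follow.

Let $s\ge2$ and $N=N(D)$. We have $N(D^j)=\nu_jN/(sd_j)$, so by Proposition \ref{prop:degree} the variety $X_{k+1}(D^j)$ has degree
\[
B'=\frac{\nu_jN}{sd_j}\binom{s+k}{k+1}.
\]
For $k=0$ it is an irreducible hypersurface, and Lemma \ref{lem:pin} gives $p_j(D,0)=B'=\nu_jN/d_j$.

In general, $1\le\nu_j\le s$ and $s\le\binom{s+k}{k+1}\le s^{k+1}$. Hence $N/d_j\le B'\le Ns^{k+1}$. Lemma \ref{lem:pin} and \eqref{eq:alpha} give
\[
\frac{(N/d_j)^{1/(k+1)}}{2(r-d_j)(2s-1)}\le p_j(D,k)\le M\big(Ns^{k+1}\big)^{1/(k+1)}.
\]
It remains to use $4d_j(r-d_j)\le r^2$.
\end{proof}

\subsection{Examples and consequences}

\begin{example}
For simple nodes $N=1$ and $p_j(D,0)=s$. So Prony's determinant \eqref{eq:pencil} has the least possible degree.
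\end{example}

\begin{example}
Let $D=(2,2)$, so that $n=6$ and $N=4$. Put $y_i=m_{i+2}-2zm_{i+1}+z^2m_i$. With six moments, the construction of Lemma \ref{lem:pin} gives the resolvent
\[
(y_0y_3-y_1y_2)^2-4(y_0y_2-y_1^2)(y_1y_3-y_2^2)
\]
of degree $4$. Its eight roots are the nodes of the four solutions. With seven moments it gives the resolvent $y_0y_4-4y_1y_3+3y_2^2$ of degree $2$.
\end{example}

\begin{cor}
Along any sequence of pairs $(D,k)$ with $k\le r$ and $r\to\infty$, the degrees $p_j(D,k)$ are bounded by a fixed power of $r$ if and only if
\[
\log N(D)=O\big((k+1)\log r\big).
\]
For $D=(d,\dots,d)$ with fixed $d\ge2$, this means that $k+1\ge c\,s/\log s$ for some constant $c>0$. For every $D$, the first $r+2s-1$ moments admit resolvents of degree at most $3sr^2$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main}. For the second assertion use $N(d,\dots,d)=d^s$. For the third take $k=s-1$ and use $N(D)\le s!\,(r/s)^s\le r^s$.
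\end{proof}

Matrix pencil and subspace methods, applied to exact data, find the nodes as the values of $z$ at which some matrix loses rank. Theorem \ref{thm:main} bounds the size of such a matrix whenever its entries are polynomial.

\begin{cor}\label{cor:matrix}
Let $\mathcal A(\mu;z)$ be a rectangular matrix whose entries are polynomials in $m_0,\dots,m_{n+k-1}$ and $z$, of degree at most $e$ in the moments. Let $\varrho$ be the rank of $\mathcal A(\mu(F);z)$ for generic $F$ of type $D$ and generic $z$. If $\mathcal A(\mu(F);x_j)$ has rank less than $\varrho$ for generic $F$, then
\[
e\varrho\ge\frac{N(D)^{1/(k+1)}}{sr^2}.
\]
\end{cor}

\begin{proof}
A minor of order $\varrho$ which is nonzero for generic $(F,z)$ is a resolvent of degree at most $e\varrho$.
\end{proof}

For $s$ double nodes and entries linear in the moments, the matrix must thus have at least $2^{s/(k+1)}/(4s^3)$ rows and columns.

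\begin{rem}
A nonempty open set of signals with real nodes and amplitudes is Zariski dense. So is a nonempty open set of signals with nodes on the unit circle. The lower bounds therefore hold for formulas which are required to be exact only near one such signal, however well separated its nodes are.
\end{rem}

\begin{rem}
These results measure degree, not running time. The resolvents of small degree come from a dimension count, and they may have exponentially many terms. In the other direction, large degree does not by itself exclude an efficient iterative algorithm.
\end{rem}

\section{The minimal number of measurements}\label{sec:minimal}

In this section $k=0$, which is the setting of \cite[Section 4]{BY}.

\subsection{Monodromy}

Theorem \ref{thm:main} leaves open the possibility of replacing one large equation by a chain of small ones. For instance, the $2^s$ solutions for double nodes might come from $s$ successive square roots. The following theorem, proved in Appendix \ref{app:monodromy}, excludes this.

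\begin{thm}\label{thm:monodromy}
For every $D$, the monodromy group of the $N(D)$ signals of type $D$ with generic moments $m_0,\dots,m_{n-1}$ is the full symmetric group $S_{N(D)}$.
\end{thm}

\begin{cor}
Let $N=N(D)\ge5$. Starting from the field $\CC(m_0,\dots,m_{n-1})$, adjoin finitely many times a root of a polynomial with coefficients in the field already constructed. If the last field contains all the nodes of a solution, then one of these polynomials has degree at least $N$.
\end{cor}

\begin{proof}
The monodromy group is the Galois group of the problem \cite{Har}. Suppose that all the degrees are less than $N$. We may adjoin all the roots at each step. A step then replaces the Galois group by a normal subgroup of index at most $(N-1)!<N!/2$. Every nontrivial normal subgroup of $S_N$ or $A_N$ contains $A_N$. So the group always contains $A_N$, and it never fixes a solution.
\end{proof}

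\subsection{Real solvability}

Solvability of the unrestricted Prony problem is decided by Hankel minors \cite[Theorem 3.6]{BY}, and reality of the nodes by counting the real roots of one polynomial. Unless $\mathrm P=\mathrm{NP}$, the real multiplicity-restricted problem has no comparable test. The proof encodes \textsc{Partition} in the signs of the values of a polynomial. A sign encoding of this kind is used for phaseless interpolation in \cite{PS}.

\begin{thm}
Given $s$ and $\mu\in\mathbb Q^{3s}$ written in binary, it is NP-hard to decide whether $\mu$ is the moment vector of a real signal with $s$ double nodes.
\end{thm}

\begin{proof}
It is NP-hard to decide, for positive integers $c_1,\dots,c_q$, whether $b_\epsilon=\sum\epsilon_ic_i$ vanishes for some $\epsilon\in\{\pm1\}^q$ \cite{Kar}. Put $s=q+3$, $C=\sum c_i$, $K=1000C^2$, $u_i=iK$, and
\[
U=\prod_{i=1}^q(t-u_i),\qquad\varphi_\epsilon=t^3-t+\sum_{i=1}^q\frac{\epsilon_ic_iu_i}{u_i-t},\qquad P_\epsilon=U\varphi_\epsilon .
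\]
Each $P_\epsilon$ is monic of degree $s$ and coprime to $U$. Write $P_+$ for $P_{(1,\dots,1)}$. Then $P_\epsilon(u_i)=\epsilon_iP_+(u_i)$, and $P_\epsilon/P_+=1+O(t^{-4})$ at infinity. Consequently the functional
\[
\mu(p)=-\sum_{v\in\{u_1,\dots,u_q,\infty\}}\res_{t=v}\frac{p\,dt}{P_\epsilon^2U},\qquad\deg p<3s,
\]
does not depend on $\epsilon$. Its moments are rational and computable in polynomial time. By the residue theorem, $\mu(p)$ is the sum of the residues of the same form at the roots of $P_\epsilon$. If these roots are real and simple, $\mu$ is therefore the moment vector of a real signal with double nodes at them.

Conversely, let $F$ be a solution and write $Q_F=P^2$ with $P$ monic. Put $\psi=(P/P_+)^2-1$. For $\deg h<s$ we have $\mu(P^2h)=0$, and the residues of $h\,dt/U$ add up to zero. Hence the residues of $\psi h\,dt/U$ at $u_1,\dots,u_q,\infty$ add up to zero. Since $\psi(\infty)=0$, the choices $h=U,tU,t^2U$ give $\psi=O(t^{-4})$. The choice $h=U/(t-u_i)$ then gives $\psi(u_i)=0$. So $P/U$ has polynomial part $t^3-t$ and $P(u_i)=\pm P_+(u_i)$. Thus $P=P_\epsilon$ for some $\epsilon$.

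It remains to show that $P_\epsilon$ has $s$ distinct real roots if and only if $b_\epsilon=0$. At the points $u_i\pm1$ we have $t^3-t>K^2$, while the sum in $\varphi_\epsilon$ has modulus at most $CqK\le K^2$. So $\varphi_\epsilon>0$ there, and $P_\epsilon$ has a root in each interval $(u_i-1,u_i+1)$.

In the disc $|t|\le2C$, the difference $\varphi_\epsilon-(t^3-t+b_\epsilon)$ and its derivative have modulus less than $1/100$. By Rouch\'e's theorem $\varphi_\epsilon$ has exactly three zeros in this disc. If $b_\epsilon=0$, its signs alternate at $-2,-\frac12,\frac12,2$, so these zeros are real and distinct. Conversely, if they are real and distinct, then $\varphi_\epsilon$ takes values of opposite signs at two critical points between them. At those points $|t|<1$, so $|\varphi_\epsilon-b_\epsilon|<\frac12$. Hence the integer $b_\epsilon$ is zero.
\end{proof}

\section{The Vandermonde mapping}\label{sec:vandermonde}

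Now let the nodes be simple and the amplitudes $a=(a_1,\dots,a_s)$ be known. The moment $m_0=\sum a_j$ is a constant, and the measurements are
\[
m_i=\sum_{j=1}^sa_jx_j^i,\qquad i=1,\dots,s+k .
\]
For $k=0$ this is the Vandermonde mapping discussed in \cite[Section 7]{BY}. Arnold \cite{Arn} proved that for positive amplitudes it is injective on ordered real nodes. We show that its inverse obeys the same degree law.

Define $X_k(a)\subset\CC^{s+k}$, $\alpha(a,k)$ and $p_j(a,k)$ as before, with only the nodes varying. Put $N(a)=s!/|\Aut a|$.

\begin{thm}
Let $s\ge2$, and suppose that no nonempty subset of the amplitudes has zero sum. Then for all $j$ and all $k\ge0$,
\[
\frac{N(a)^{1/(k+1)}}{4s^2}\le p_j(a,k)\le s(s+k)\,N(a)^{1/(k+1)} .
\]
If moreover the amplitudes are distinct, then $p_j(a,0)=s!$.
\end{thm}

\begin{proof}
We first estimate $\alpha=\alpha(a,k)$ for $s\ge1$ and $k\ge1$. Take a relation $f$ of degree $\alpha$ and put
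\[
G_\mu(t)=\sum_{i=1}^{s+k}i\,\frac{\partial f}{\partial m_i}(\mu)\,t^{i-1}.
\]
Differentiating $f(\mu(F))=0$ in $x_j$ gives $G_{\mu(F)}(x_j)=0$. As in Lemma \ref{lem:gradient}, it follows that $S_F=T_\mu/G_\mu$ whenever $\mu=\mu(F)$ and $G_\mu\ne0$, and that $G_{\mu(F)}\ne0$ for generic $F$. So a generic point of $X_k(a)$ has exactly $|\Aut a|$ preimages in $\CC^s$. The system \eqref{eq:linear}, with $r=s$, gives an inversion formula $Q_\mu$ of degree at most $2s\alpha$.

A generic affine subspace of dimension $k$ expresses $m_{k+1},\dots,m_{k+s}$ as affine functions of $m_1,\dots,m_k$. Its preimage is defined by equations with leading forms $\sum_ja_jx_j^{k+i}$, $1\le i\le s$. These forms vanish simultaneously only at the origin. Indeed, after equal nonzero $x_j$ are grouped together, the Vandermonde determinant would force the amplitudes of each group to have zero sum. By B\'ezout's theorem the preimage has $(s+k)!/k!$ points, and they are simple because the subspace is generic. Therefore
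\[
B:=\deg X_k(a)=N(a)\binom{s+k}{k}.
\]

Put $A_\mu(z)=\mu\big((Q_\mu(z)-Q_\mu(t))/(z-t)\big)$. Consider the equations $\mu(t^iQ_\mu)=0$ for $0\le i\le k$, together with the following identity in $y$:
\[
\Res(Q_\mu,\,A_\mu-yQ_\mu')=\Res(Q_\mu,Q_\mu')\prod_{j=1}^s(a_j-y).
\]
The resultants are taken with formal degrees $s$ and $s-1$. All these equations have degree at most $(2s-1)(2s\alpha+1)\le4s^2\alpha$ in $\mu$.

Consider the Zariski open set where $Q_\mu$ has $s$ distinct roots. There the first equations say that $\mu$ comes from a signal supported at these roots. Its amplitudes are the values of $A_\mu/Q_\mu'$ at the roots, and the identity says that they form a permutation of $a$. So $X_k(a)$ is a component of the common zero set. Lemma \ref{lem:general} gives
\begin{equation}\label{eq:vand}
\frac{B^{1/k}}{4s^2}\le\alpha(a,k)\le(s+k)B^{1/k}.
\end{equation}

Now let $s\ge2$ and $k\ge0$, and let $a^j$ be $a$ with $a_j$ deleted. The moment vectors with $x_j=z$ are dense in the translate of $X_{k+1}(a^j)$ by $a_j(z,\dots,z^{s+k})$. The proof of Lemma \ref{lem:pin}, with $L_z\mu=\mu-a_j(z,\dots,z^{s+k})$, gives $p_j(a,k)=\alpha(a^j,k+1)$. Since $N(a)/s\le N(a^j)\le N(a)$, the degree $N(a^j)\binom{s+k}{k+1}$ of $X_{k+1}(a^j)$ lies between $N(a)$ and $N(a)s^{k+1}$. The bounds follow from \eqref{eq:vand}. For $k=0$ and distinct amplitudes, this variety is an irreducible hypersurface of degree $s!$.
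\end{proof}

For distinct positive amplitudes and $k\le s$, resolvents of polynomial degree thus exist exactly when $k+1$ is at least a fixed fraction of $s$. By Arnold's theorem, no extra measurement is needed to determine the ordered real nodes.

\appendix

\section{Proof of Theorem \ref{thm:monodromy}}\label{app:monodromy}

We follow the scheme of Harris \cite{Har}: a doubly transitive permutation group containing a transposition is the symmetric group. If all $d_j=1$, then $N=1$, so we exclude this case. All moment vectors below lie in $\CC^n$.

Let $W=(\PP^1)^s/\Aut D$. It is a product of projective spaces, and each $w\in W$ defines a binary form $Q_w$ of degree $r$. Put
\[
E=\{(w,\mu)\in W\times\CC^n:\ \mu(t^iQ_w)=0,\ 0\le i<s\}.
\]
This is a vector bundle of rank $r$ over $W$, with fibers $E_w$. The projection $\pi:E\to\CC^n$ is proper. The signals of type $D$ form a dense open set $E^\circ\subset E$, on which $\pi$ is a local isomorphism by \eqref{eq:conormal}. Over a dense Zariski open set $\mathcal U\subset\CC^n$, the map $\pi$ is an $N$-sheeted covering with all sheets in $E^\circ$.

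\begin{prop}
The monodromy group is doubly transitive.
\end{prop}

\begin{proof}
Let $\Omega\subset W\times W$ be the Zariski open set of pairs $(w,\hat w)$ with finite nodes for which $\deg\operatorname{lcm}(Q_w,Q_{\hat w})\ge n$. For such a pair, a polynomial of degree less than $n$ annihilated by $E_w$ and $E_{\hat w}$ is divisible by this least common multiple, and so is zero. Hence $E_w+E_{\hat w}=\CC^n$. The intersections $E_w\cap E_{\hat w}$ therefore form a vector bundle over $\Omega$, and its total space is irreducible.

If two distinct signals of type $D$ have the same $n$ moments, their difference has rank greater than $n$, by Proposition \ref{prop:hermite}. So their nodes give a point of $\Omega$. The ordered pairs of distinct points in the fibers over $\mathcal U$ thus form a Zariski open subset of the total space above. This subset is connected, which is equivalent to double transitivity.
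\end{proof}

\begin{prop}
The monodromy group contains a transposition.
\end{prop}

\begin{proof}
We choose a type $D'$ with $n-1$ parameters, and integers $\beta,\gamma$, as follows.
\begin{enumerate}
\item[(i)] If all $d_j$ equal $d\ge2$, put $(\beta,\gamma)=(d,-1)$ and $D'=(d-1,d,\dots,d)$.
\item[(ii)] Otherwise, renumber so that $d_1=\max d_j$ and $d_2<d_1$. Put $(\beta,\gamma)=(d_1,d_2)$ and $D'=(d_1+d_2,d_3,\dots,d_s)$.
\end{enumerate}
In both cases the first entry of $D'$ is $\beta+\gamma$. Let $f$ be the irreducible equation of the hypersurface $H=X_1(D')\subset\CC^n$. Let $F'$ be a generic signal of type $D'$, with first node $u$, and put $\mu=\mu(F')$. By Lemma \ref{lem:gradient}, the gradient polynomial $G_\mu$ of $f$ is a nonzero scalar multiple of $\widetilde Q_{F'}$. In particular it has degree $n-1$, that is, $\partial f/\partial m_{n-1}\ne0$ at $\mu$.

\emph{The fiber over $\mu$ has exactly one point outside $E^\circ$.} If $w$ has a node at infinity, the equations of $E_w$ do not involve $m_{n-1}$. So the image of all such fibers is a closed set of dimension at most $n-1$, invariant under translations of $m_{n-1}$. The hypersurface $H$ is not invariant, so it is not a component of this set, and the generic point $\mu\in H$ lies outside it.

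Let $(w,\mu)\notin E^\circ$, with $w$ finite. By Proposition \ref{prop:hermite}, $\mu=\mu(F'')$ for a signal with $Q_{F''}\mid Q_w$. This signal has either fewer than $s$ nodes or rank less than $r$, so its type $D''$ has at most $n-1$ parameters. There are finitely many such types and $\mu$ is generic in $H$. Hence $D''$ has exactly $n-1$ parameters and $X_1(D'')=H$. Lemma \ref{lem:gradient}, applied to $D''$ and to $D'$, gives $S_{F''}=T_\mu/G_\mu=S_{F'}$. Thus $Q_{F'}\mid Q_w$.

Exactly one $w\in W$ has this property. In case (i), $Q_{F'}$ has $s$ distinct roots, and they must be the nodes of $w$. In case (ii), $Q_w=Q_{F'}$, so exactly two nodes of $w$ coincide. They lie at $u$, because $d_1+d_2$ exceeds every $d_j$. The other roots account for $d_3,\dots,d_s$, so the two coinciding nodes have multiplicities $d_1$ and $d_2$. Denote the resulting point of $E\setminus E^\circ$ by $\xi(F')$.

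\emph{The ramification index at $\xi(F')$ is two.} The points $\xi(F')$ are dense in an irreducible divisor $\Gamma\subset E$ which maps onto $H$. At a generic point of $\Gamma$, the map $\pi$ has the local form $(v,y)\mapsto(v^e,y)$, where $e$ is the order of vanishing of $f\circ\pi$ along $\Gamma$. Consider the rational functions
\[
S_\tau(z)=S_{F'}(z)\,\frac{(z-u)^{\beta+\gamma}}{(z-u-\gamma\tau)^{\beta}(z-u+\beta\tau)^{\gamma}} .
\]
They define a holomorphic curve $(w_\tau,\mu_\tau)$ in $E$ through $\xi(F')$. Here $w_\tau$ has the node $x_1=u+\gamma\tau$, and in case (ii) also $x_2=u-\beta\tau$; its other nodes are fixed. The vector $\mu_\tau$ consists of the first $n$ coefficients of $S_\tau$ at infinity. Nodes of $w_0$ with equal multiplicities are distinct, so $x_1$ is one of the local coordinates on $W$. Hence the curve has nonzero velocity at $\tau=0$.

Expanding in $\tau$, we find
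\[
S_\tau(z)=S_{F'}(z)\Big(1+\frac{\kappa\tau^2}{(z-u)^2}+O(\tau^3)\Big),\qquad\kappa=\tfrac12\beta\gamma(\beta+\gamma)\ne0 .
\]
There is no linear term, so the differential of $\pi$ annihilates the velocity of the curve. This gives $e\ge2$. The coefficient of $\tau^2$ in $f(\mu_\tau)$ is the sum of the finite residues of
\[
\kappa\,\frac{G_\mu(z)S_{F'}(z)}{(z-u)^2}.
\]
The product $G_\mu S_{F'}$ is a polynomial with a simple zero at $u$. So this sum is nonzero, and $e\le2$.

Since $\pi$ is proper and is unramified at all other points over $\mu$, a small loop around $H$ near $\mu$ exchanges two sheets and fixes the rest.
\end{proof}

The two propositions prove Theorem \ref{thm:monodromy}.

\end{document}
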